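\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\twr}{twr}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title{Optimal Regular Partitions\\ from Vertex Popularities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Szemer\'edi's regularity lemma splits every graph into a bounded number of clusters, almost all pairs of which are $\eps$-regular. The number of clusters required is a tower of twos, and Gowers asked for the order of its height. For the original notion of regularity, the height was known to lie between the orders $\eps^{-2}$ and $\eps^{-5}$. We prove that its order is $\eps^{-9/2}/\log(1/\eps)$. In particular, Szemer\'edi's bound is not tight. Both halves of the proof use an idea from clustering in the Popularity-Adjusted Block Model: the popularities of individual vertices with each cluster hold structure that the edge densities between clusters miss. For the upper bound, we run the energy increment on popularities and give different clusters different resolutions. For the lower bound, we superpose sparse popularity-adjusted blocks at all scales, and show that no partition can adapt to their randomness.
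\end{abstract}

\section{Introduction}

A block model summarizes a graph by a partition of its vertices and by the edge densities between the clusters. Szemer\'edi's regularity lemma~\cite{szemeredi} says that every graph has such a summary. A pair of clusters is $\eps$-regular if passing to subsets of relative size at least $\eps$ changes its edge density by at most $\eps$. The lemma provides a partition into at most $M(\eps)$ clusters of equal size in which all but an $\eps$-fraction of the pairs are $\eps$-regular.

Szemer\'edi's proof bounds $M(\eps)$ by a tower of twos of height $O(\eps^{-5})$. Gowers~\cite{gowers} showed that a tower of polynomial height is unavoidable, and raised the problem we study: \textit{what is the order of the height of this tower?} Fox and Lov\'asz~\cite{foxlovasz} answered it for a more permissive notion of regularity. For the original notion, their theorem gives a height $\Omega(\eps^{-2})$, and to our knowledge the exponents $2$ and $5$ have not been improved. We show that
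\[
 M(\eps) \;=\; \twr\Bigl( \Theta\Bigl( \frac{\eps^{-9/2}}{\log(1/\eps)} \Bigr) \Bigr),
\]
where $\twr(h)$ is a tower of $\lfloor h\rfloor$ twos.

\paragraph{Two descriptions of a clustered graph: densities and popularities.}
Let $z_i\in[k]$ be the cluster of vertex $i$. The edge probabilities in the stochastic block model (SBM) and in the Popularity-Adjusted Block Model (PABM) of Sengupta and Chen~\cite{sengupta} are, respectively,
\begin{equation}\label{eq:models}
 P_{ij}=B_{z_iz_j}
 \qquad\text{and}\qquad
 P_{ij}=\lambda_{iz_j}\lambda_{jz_i}B_{z_iz_j},
\end{equation}
where $\lambda_{ia}$ is the popularity of vertex $i$ with cluster $a$. Dreveton, Liu, Grossglauser and Thiran~\cite{dreveton} showed that the clusters of a PABM can be recovered even if all edge densities coincide. The $n\times k$ matrix of popularities is therefore a source of information separate from the $k\times k$ matrix of densities. Their paper concerns statistical error rates. We apply its idea to the regularity lemma, whose usual proof measures progress by densities alone.

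\paragraph{Fewer clusters: from density increments to popularity increments.}
An irregular pair hides a variance of order at least $\eps^4$, and an $\eps$-fraction of such pairs hides $\eps^5$. This gives Szemer\'edi's exponent. The extremal pairs have the product form of the PABM. If instead a pair is described by the popularities on only one of its sides, it must hide a variance $\eps^3$ to be irregular. We construct a hierarchy of partitions in which almost every pair of clusters taken from two \textit{different} levels is one-sided in this sense. Drawing the clusters from many levels then makes the extremal pairs rare.

\paragraph{A matching construction from popularity-adjusted blocks.}
For the lower bound we add up many sparse perturbations, of both forms in~\eqref{eq:models}, along a hierarchy of partitions. The SBM perturbations defeat partitions whose clusters are spread over many levels. The PABM perturbations defeat all the others. The two obstructions balance at the same point as the two error terms of the upper bound, including the logarithm.

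Section~\ref{sec:results} states the results and explains the exponent. Section~\ref{sec:related} covers earlier work, and Section~\ref{sec:conclusion} concludes. Complete proofs are in the appendices.

\paragraph{Notations}
We write $[k]=\{1,\dots,k\}$ and $\Ber(p)$ for the Bernoulli law. The part of a partition $\cP$ containing $x$ is $\cP(x)$. Unless stated otherwise, $x$ and $y$ inside an expectation or a probability are independent uniform vertices. Throughout, $\eps$ is smaller than a suitable absolute constant, and asymptotic notation refers to $\eps\to0$ with absolute implied constants.

\section{Optimal Tower Height for Regular Partitions}\label{sec:results}

\subsection{Definitions and Conventions}

A weighted graph on a set $V$ of $n$ vertices is a symmetric function $G\colon V\times V\to[0,1]$. A graph is identified with its adjacency matrix. For nonempty $A,B\subseteq V$, let $d(A,B)$ be the average of $G$ over $A\times B$. A pair $(X,Y)$ is \textit{$\eps$-regular} if
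\[
 |d(A,B)-d(X,Y)|\le\eps
 \quad\text{for all } A\subseteq X,\ B\subseteq Y \text{ with } |A|\ge\eps|X|,\ |B|\ge\eps|Y|.
\]
A partition $\cP$ is \textit{$\eps$-regular} if $(\cP(x),\cP(y))$ is $\eps$-regular with probability at least $1-\eps$. An \textit{equipartition} has part sizes that differ by at most one. We denote by $M(\eps)$ the least $M$ such that every graph has an $\eps$-regular equipartition with at most $M$ parts.

A common convention asks instead for an equipartition into $k\ge1/\eps$ parts with at most $\eps k^2$ irregular pairs of distinct parts. For equipartitions with that many parts, each convention implies the other after multiplying $\eps$ by at most $10$. Our results therefore hold for both.

\subsection{A Key Potential: the Popularity Energy}

The \textit{popularity} of a vertex $x$ with a cluster $Y$ is $d(x,Y)=d(\{x\},Y)$. The classical potential of a partition $\cQ$ is the mean square density $\E\,d(\cQ(x),\cQ(y))^2$. We use the mean square popularity
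\[
 \cE(\cQ)=\E\, d(x,\cQ(y))^2\in[0,1].
\]
The extent to which the popularities with $Y$ fail to explain the edges between $X$ and $Y$ is measured by
\begin{equation}\label{eq:rho}
 \rho(X,Y)=\E_{x,x'\in X}\Bigl[\Cov_{y\in Y}\bigl(G(x,y),G(x',y)\bigr)^2\Bigr].
\end{equation}
When $\rho(X,Y)$ is large, we can increase $\cE$ by splitting $Y$ and leaving $X$ intact. As a result, $\rho$ can be made polynomially small in $\eps$ at the price of a single exponential in the number of clusters (Lemma~\ref{lem:refine}).

\subsection{Main Result: the Order of the Tower Height}

\begin{theorem}[Lower bound]\label{thm:lower}
There is a constant $c>0$ such that, for every small enough $\eps>0$, some graph has no $\eps$-regular partition, equitable or not, with fewer than
\[
 \twr\bigl(c\,\eps^{-9/2}/\log(1/\eps)\bigr)
\]
parts.
\end{theorem}

\begin{theorem}[Achievability]\label{thm:upper}
There is a constant $C$ such that, for every small enough $\eps>0$, every graph on $n$ vertices has an $\eps$-regular equipartition with at least $\min(n,1/\eps)$ and at most
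\[
 \twr\bigl(C\,\eps^{-9/2}/\log(1/\eps)\bigr)
\]
parts.
\end{theorem}

The two heights differ by a constant factor, which we have not tried to optimize. Table~\ref{tab:bounds} compares them with the earlier bounds.

\begin{table}[!ht]
\centering
\begin{tabular}{l|c|c}
\toprule
 & Lower bound & Upper bound \\
\midrule
Szemer\'edi~\cite{szemeredi} & & $\eps^{-5}$ \\
Gowers~\cite{gowers} & $\eps^{-1/16}$ & \\
Conlon and Fox~\cite{conlonfox} & $\eps^{-1}$ & \\
Fox and Lov\'asz~\cite{foxlovasz} & $\eps^{-2}$ & \\
\midrule
Theorems~\ref{thm:lower} and~\ref{thm:upper} & $\eps^{-9/2}/\log(1/\eps)$ & $\eps^{-9/2}/\log(1/\eps)$ \\
\bottomrule
\end{tabular}
\caption{Bounds on the tower height of $M(\eps)$, up to constant factors.}
\label{tab:bounds}
\end{table}

\subsection{One-Sided and Two-Sided Popularity Patterns}

Two examples explain the exponent. This subsection is only a guide, and the proofs do not depend on it. Let $\phi\colon X\to\{-1,0,1\}$ take each nonzero value on an $\eps$-fraction of $X$, and let $\psi$ be a function of the same kind on $Y$.

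\begin{example}\label{ex:one}
Let $G(x,y)=\frac12+2\eps\phi(x)$ on $X\times Y$. The pair is not $\eps$-regular, and $G$ has variance $8\eps^3$ on it.
\end{example}

\begin{example}\label{ex:two}
Let $G(x,y)=\frac12+2\eps\phi(x)\psi(y)$ on $X\times Y$. The perturbation has the product form in~\eqref{eq:models} and leaves the edge density unchanged. The pair is not $\eps$-regular, although the variance is only $16\eps^4$. If $Y$ is replaced by a level set of $\psi$, the pair becomes constant or has the form of Example~\ref{ex:one}.
\end{example}

Think of a hierarchy of $T$ partitions, each revealing a variance $1/T$, and let each cluster be taken from one of $L$ consecutive levels at random. Two clusters from different levels hide a variance of about $L/T$, but only in the form of Example~\ref{ex:one}. Two clusters share a level with probability $1/L$, and they then hide a variance $1/T$ in the form of Example~\ref{ex:two}.

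There is one more saving. Let each cluster be a union of $2^u$ parts from its level, with $u$ random in $[J]$ and $J\asymp\log(1/\eps)$. A given product pattern has the extremal proportions for only $O(1)$ of the $J^2$ choices made by two clusters. The fraction of irregular pairs is then about
\begin{equation}\label{eq:tradeoff}
 \frac{L}{T\eps^3}+\frac{1}{TLJ^2\eps^4}.
\end{equation}
With $L=J=1$, making this smaller than $\eps$ requires $T\asymp\eps^{-5}$, which is Szemer\'edi's bound. The best choice is $L\asymp\eps^{-1/2}/J$, and it gives $T\asymp\eps^{-9/2}/J$.

\section{Related Work}\label{sec:related}

\paragraph{Lower bounds for regular partitions.}
The closest earlier result is that of Fox and Lov\'asz~\cite{foxlovasz}. They require only that the cut-norm deviation of a pair from its density be at most $\eps$ on average, and prove that the height is then $\Theta(\eps^{-2})$. Our construction inherits three features from this line of work. From Gowers~\cite{gowers}, whose argument was simplified in~\cite{moshkovitz}, it takes the exponentially growing hierarchy in which each cluster is split in a different way for each other cluster. In the language of~\eqref{eq:models}, these splits are already balanced two-valued popularities. From Conlon and Fox~\cite{conlonfox} it takes the sparse choice of active pairs at each level. From~\cite{foxlovasz} it takes small signed increments that accumulate like a random walk. We add sparse popularities at all pairs of scales. We also replace the level-by-level proof that a regular partition refines the hierarchy by a reduction to fresh randomness. That reduction adapts the proof that a random function is a two-source extractor~\cite{chor}.

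\paragraph{Constructing regular partitions.}
Conditioning on a few variables to make most covariances small is known as pinning or correlation rounding~\cite{montanari,raghavendra}, and splitting by the neighborhoods of a few vertices was used for regularity by Ishigami~\cite{ishigami}. Lemma~\ref{lem:refine} is an instance of this method. Selecting a stretch of a hierarchy on which the energy barely grows is the device behind the strong regularity lemma~\cite{afks}. Fox, Lov\'asz and Zhao~\cite{flz} showed that equitability costs little. We prove the version we need from the weak regularity lemma of Frieze and Kannan~\cite{frieze}. We are not aware of an earlier argument that lowers the tower height by mixing levels.

\section{Conclusion}\label{sec:conclusion}

The tower in Szemer\'edi's regularity lemma has height of order $\eps^{-9/2}/\log(1/\eps)$. This value comes from a balance between one-sided and two-sided popularity patterns, a distinction that the mean square density does not record. The parameter $\eps$ plays three roles in the lemma: it bounds the density error, the size of the subsets, and the fraction of exceptional pairs. We leave open the order of the height when these three parameters vary independently.

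\begin{thebibliography}{99}
\bibitem{afks} N.~Alon, E.~Fischer, M.~Krivelevich, and M.~Szegedy. Efficient testing of large graphs. \textit{Combinatorica} 20, 2000.
\bibitem{chor} B.~Chor and O.~Goldreich. Unbiased bits from sources of weak randomness and probabilistic communication complexity. \textit{SIAM J. Comput.} 17, 1988.
\bibitem{conlonfox} D.~Conlon and J.~Fox. Bounds for graph regularity and removal lemmas. \textit{Geom. Funct. Anal.} 22, 2012.
\bibitem{dreveton} M.~Dreveton, S.~Liu, M.~Grossglauser, and P.~Thiran. Optimal graph clustering without edge density signals. \textit{NeurIPS}, 2025. arXiv:2510.21669.
\bibitem{foxlovasz} J.~Fox and L.~M.~Lov\'asz. A tight lower bound for Szemer\'edi's regularity lemma. \textit{Combinatorica} 37, 2017.
\bibitem{flz} J.~Fox, L.~M.~Lov\'asz, and Y.~Zhao. On regularity lemmas and their algorithmic applications. \textit{Combin. Probab. Comput.} 26, 2017.
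\bibitem{frieze} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \textit{Combinatorica} 19, 1999.
\bibitem{gowers} W.~T.~Gowers. Lower bounds of tower type for Szemer\'edi's uniformity lemma. \textit{Geom. Funct. Anal.} 7, 1997.
\bibitem{ishigami} Y.~Ishigami. A simple regularization of hypergraphs. arXiv preprint, 2006.
\bibitem{montanari} A.~Montanari. Estimating random variables from random sparse observations. \textit{Eur. Trans. Telecommun.} 19, 2008.
\bibitem{moshkovitz} G.~Moshkovitz and A.~Shapira. A short proof of Gowers' lower bound for the regularity lemma. \textit{Combinatorica} 36, 2016.
\bibitem{raghavendra} P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. \textit{SODA}, 2012.
\bibitem{sengupta} S.~Sengupta and Y.~Chen. A block model for node popularity in networks with community structure. \textit{J. R. Stat. Soc. B} 80, 2018.
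\bibitem{stein} E.~M.~Stein. \textit{Harmonic Analysis}. Princeton University Press, 1993.
\bibitem{szemeredi} E.~Szemer\'edi. Regular partitions of graphs. In \textit{Probl\`emes combinatoires et th\'eorie des graphes}, CNRS, 1978.
\end{thebibliography}

\appendix

\section{Overview of the Proofs}

(i) The difficulty in Theorem~\ref{thm:lower} is that the partition is chosen after the graph. We sample a few vertices from each of two random clusters, and define a test that rarely rejects a regular pair (Lemma~\ref{lem:test}). If the graph were drawn \textit{after} the samples, the test would reject with probability at least $100\eps$ (Lemmas~\ref{lem:signs} and~\ref{lem:fresh}). Lemma~\ref{lem:transfer} gives one graph for which this order makes almost no difference, for all partitions at once. This argument needs clusters that respect the first level of the hierarchy, and an auxiliary construction enforces that.

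(ii) For Theorem~\ref{thm:upper}, we build a hierarchy by popularity increments and define a random fractional cluster. Proposition~\ref{prop:good} makes~\eqref{eq:tradeoff} rigorous for two independent fractional clusters. We then round them to an equipartition.

The two proofs are independent, and each sets its own parameters.

\section{Proof of Theorem~\ref{thm:lower}}

\subsection{A Hierarchy of SBM and PABM Tiles}

Set $\tau=4\eps$, $\kappa=6\eps$, $\zeta=1/32$, $\Gamma=2^{30}$, $m=\lceil\eps^{-9}\rceil$, and
\[
 J=\lceil\log_2(1/\eps)\rceil,\qquad
 L=\lfloor\eps^{-1/2}/J\rfloor,\qquad
 T=\lfloor c_0\eps^{-9/2}/J\rfloor,
\]
where the absolute constant $c_0>0$ is fixed below. Let $k_0=2^{\lceil\eps^{-25}\rceil}$ and $k_{s+1}=2^{\lfloor\sqrt{k_s}\rfloor}$. Then $k_s$ divides $k_{s+1}$ and $k_{s+2}\ge2^{k_s}$, so
\begin{equation}\label{eq:tower}
 k_{T-1}\ge\twr((T-1)/2).
\end{equation}
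Let $U$ be a set with nested partitions into $k_0,\dots,k_T$ parts of equal size. The $k_s$ parts of level $s$ are the \textit{$s$-cells}, and $x^s$ is the $s$-cell containing $x$. The \textit{children} of an $s$-cell are the $(s+1)$-cells inside it.

We define random subsets of $U\times U$, called \textit{tiles}. Each tile has a uniform \textit{sign} in $\{-1,1\}$ and a Bernoulli \textit{switch}, and it is empty when the switch is off. For each $s\in\{0,\dots,T-1\}$ there are two kinds of tiles of level $s$.
\begin{itemize}
\item \textit{SBM tiles.} There is one for each ordered pair $(a,b)$ of $0$-cells. Its switch is $\Ber(\Gamma\eps/L)$. Each pair of $s$-cells $a'\subseteq a$, $b'\subseteq b$ is \textit{marked} with probability $48\tau$. When on, the tile is the union of the marked products $a'\times b'$.
\item \textit{PABM tiles.} There is one for each ordered pair $(a,b)$ of $s$-cells and each $(u,v)\in\{0,\dots,J\}^2$. Its switch is $\Ber(\Gamma\eps^3L\,2^{u+v})$, a parameter that is at most $4\Gamma\eps L=o(1)$. Each child $a'$ of $a$ has a popularity $\lambda_{a'b}\sim\Ber(2^{-u})$, and each child $b'$ of $b$ has a popularity $\lambda'_{b'a}\sim\Ber(2^{-v})$. When on, the tile is the union of the products $a'\times b'$ with $\lambda_{a'b}\lambda'_{b'a}=1$.
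\end{itemize}
Each tile has its own random bits, and all the bits are independent. We denote their collection by $\omega$. Define
\[
 F(x,y)=\kappa\sum_{\text{tiles }R}\operatorname{sign}(R)\,\one\{(x,y)\in R\},
\]
and let $Z(x,y)$ be the point of $[-\zeta,\zeta]$ nearest to $F(x,y)+F(y,x)$. The expected number of tiles that contain $(x,y)$ or $(y,x)$ is at most
\[
 \bar n=2T\bigl(48\tau\Gamma\eps/L+\Gamma\eps^3L(J+1)^2\bigr)=O(c_0\eps^{-2}).
\]
We fix $c_0$ so that
\begin{equation}\label{eq:budget}
 \kappa^2\bar n\le\zeta^2/32.
\end{equation}

A pair $(X,Y)$ of subsets of $U$ is \textit{flat} if the averages of $Z$ over all products $A\times B\subseteq X\times Y$ with $|A|\ge2\eps|X|$ and $|B|\ge2\eps|Y|$ are within $2\eps$ of each other. An \textit{admissible family} consists of at most $k_{T-1}$ disjoint nonempty subsets of $U$, each contained in a $0$-cell, which together cover at least half of $U$.

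\begin{proposition}\label{prop:main}
There is an outcome $\omega$ with the following property. For every admissible family, two members $X,Y$ drawn independently with probabilities proportional to their sizes fail to be flat with probability at least $98\eps$.
\end{proposition}

\subsection{Testing a Pair of Clusters on a Sample}

Given such $X$ and $Y$, let $\bx=(x_1,\dots,x_m)$ and $\by=(y_1,\dots,y_m)$ consist of independent uniform points of $X$ and of $Y$. Let $\mu$ and $\mu'$ be their empirical measures. The tuples $\bx,\by$ are independent and have the same law. Each entry is uniform on the union of the family, so
\begin{equation}\label{eq:marginal}
 \pr(x_i\in a)\le2/k_s\qquad\text{for every $s$-cell }a.
\end{equation}

If a tile $R$ of level $s$ contains $(x_*,y_*)$, its \textit{rectangle} through that point is $A\times B$, where
\[
 A=\{x:(x,y_*)\in R\},\qquad B=\{y\in y_*^s:(x_*,y)\in R\}.
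\]
For both kinds of tiles, $R\cap(U\times B)=A\times B$, and every point of $A\times B$ gives the same rectangle. The rectangle is \textit{wide} if $\tau\le\mu(A)\le1/2$ and $\mu'(B)\ge\tau$. A wide rectangle therefore passes through some $(x_i,y_j)$.

We say that $(\bx,\by)$ is \textit{rejected} if the tuples lie in different $0$-cells and, for some wide rectangle, the $\mu\otimes\mu'$-averages of $Z$ over $A\times B$ and over $(U\setminus A)\times B$ differ by at least $3\eps$.

\begin{lemma}\label{lem:test}
Fix $\omega$ and a flat pair $(X,Y)$. Then $(\bx,\by)$ is rejected with probability at most $\eps$.
\end{lemma}

\begin{proof}
Fix $i,j$, condition on $(x_i,y_j)$, and fix one of the at most $T(1+(J+1)^2)$ tiles containing this point. This determines a rectangle $A\times B$. Consider $\mu(A)$, $\mu'(B)$, and the integrals of $Z$ against $\mu\otimes\mu'$ over $A\times B$ and $(U\setminus A)\times B$. Their conditional means are within $2/m$ of the same quantities for the uniform measures on $X$ and $Y$. Changing one sample moves each of them by at most $1/m$. By the bounded differences inequality, all four are within $\eps^4$ of those quantities, except with probability $8e^{-m\eps^8/4}\le8e^{-1/(4\eps)}$.

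Suppose that this holds and that the rectangle is wide. Then $A\cap X$, $X\setminus A$ and $B\cap Y$ have relative sizes at least $2\eps$, and the two sample averages are within $O(\eps^2)$ of the true ones. By flatness they differ by less than $3\eps$. A union bound over the $\eps^{-O(1)}$ choices finishes the proof.
\end{proof}

\subsection{The Test under Fresh Randomness}

For fixed tuples, let $\Lambda(\bx,\by)$ be the expected number, over $\omega$, of tiles that have a wide rectangle. We first show that such a tile is unlikely to be hidden by the other tiles or by the truncation.

\begin{lemma}\label{lem:signs}
If $\bx$ and $\by$ lie in two different $0$-cells, then $\pr_\omega(\text{rejection})\ge\min(1,\Lambda)/32$.
\end{lemma}

\begin{proof}
Let $E_R$ be the event that the tile $R$ has a wide rectangle. On this event choose one, $A\times B$, as a function of $R$. The events $E_R$ are independent. Let $n_R(x,y)$ count the other tiles that contain $(x,y)$ or $(y,x)$. Let $E'_R\subseteq E_R$ be the event that, in addition, the $\mu\otimes\mu'$-average of $n_R$ over $A\times B$ is at most $2\bar n$. Independence and Markov's inequality give $\pr(E'_R)\ge\pr(E_R)/2$. The number of events $E'_R$ that occur thus has mean at least $\Lambda/2$ and second moment at most $\Lambda+\Lambda^2$. It is positive with probability at least $\Lambda/(4+4\Lambda)\ge\min(1,\Lambda)/8$.

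These events do not involve the signs. Condition on all other bits, and fix $R$ for which $E'_R$ holds. Every tile lies in a product of two $0$-cells. Hence, for $x$ in $\bx$ and $y$ in $\by$, no tile contains both $(x,y)$ and $(y,x)$, and $R$ does not contain $(y,x)$. The contribution $S(x,y)$ of the other tiles to $F(x,y)+F(y,x)$ therefore has second moment $\kappa^2n_R(x,y)$. By~\eqref{eq:budget}, the expected $\mu\otimes\mu'$-fraction of $A\times B$ on which $|S|>\zeta/2$ is at most $8\kappa^2\bar n/\zeta^2\le1/4$. So this fraction is at most $1/2$ with probability at least $1/2$.

In that case, change the sign of $R$ from $-1$ to $1$. This decreases no value of $Z$, raises $Z$ by $2\kappa$ on at least half of $A\times B$, and leaves it unchanged at the sample pairs in $(U\setminus A)\times B$. The difference of the two averages moves by at least $\kappa=6\eps$, so one of the two signs leads to rejection. The conditional probability of rejection is thus at least $1/4$.
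\end{proof}

\begin{lemma}\label{lem:fresh}
Fix an admissible family, and draw $\omega$ independently of $(\bx,\by)$. Then the probability of rejection is at least $100\eps$.
\end{lemma}

\begin{proof}
Call a cell \textit{heavy} for $\mu$ if its mass is at least $\tau$, and \textit{light} otherwise. We use the following fact twice.
\begin{itemize}
\item[$(*)$] Select disjoint cells independently with probability $\alpha$ each. If the light ones have total mass at least $8\tau/\alpha$, then the selected mass is at least $\tau$ with probability at least $3/4$.
\end{itemize}
Indeed, the selected light mass has mean $t\ge8\tau$ and variance at most $\tau t$. Chebyshev's inequality bounds the failure probability by $\tau t/(t-\tau)^2\le8/49$.

The \textit{depth} of an entry $x_i$ is the largest $s\le T$ such that $x_i^s$ is heavy. It exists because $\bx$ lies in one $0$-cell. Let $p_s(\mu)$ be the fraction of entries of depth $s$, and let $p_s=\E\,p_s(\mu)$. As $1/m<\tau$, depth $T$ requires two entries in the same $T$-cell. Summing over the members of the family,
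\[
 p_T\le m^2\sum_X\frac{2|X|}{|U|}\cdot\frac{|U|/k_T}{|X|}\le\frac{2m^2k_{T-1}}{k_T}<\frac13 .
\]
Let $s_1$ be the least $s$ with $\sum_{r\le s}p_r\ge1/3$, and let $s_2$ be the greatest $s$ with $\sum_{r\ge s}p_r\ge1/3$. Then $s_1\le s_2\le T-1$ and $\sum_{s=s_1}^{s_2}p_s\ge1/3$.

\medskip\noindent\textbf{(i) Case $s_2-s_1\ge L$.}
With probability at least $1/5$, a sixth or more of the entries of $\bx$ have depth at most $s_1$. Independently, with probability at least $1/3$, some entry of $\by$ has depth at least $s_2$. Suppose that both events hold, and let $s_1<s\le s_2$. Then some $s$-cell $B$ is heavy for $\mu'$, while the $s$-cells that are light for $\mu$ have total mass at least $1/6$.

Take the SBM tile of level $s$ attached to the $0$-cells of $\bx$ and $\by$. Let $A$ be the union of the $s$-cells $a'$ such that $(a',B)$ is marked. By $(*)$, $\mu(A)\ge\tau$ with probability at least $3/4$. By Markov's inequality, $\mu(A)>1/2$ has probability at most $96\tau\le1/4$. The tile therefore has a wide rectangle with probability at least $\Gamma\eps/(2L)$. Summing over $s$ gives $\Lambda\ge\Gamma\eps/2$, and hence $\E\min(1,\Lambda)\ge\Gamma\eps/30$.

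\medskip\noindent\textbf{(ii) Case $s_2-s_1<L$.}
Let $s_1\le s\le s_2$. For an $s$-cell $a$ that is heavy for $\mu$, let $w(a)$ be the total mass of its light children, so that $\sum_aw(a)=p_s(\mu)$. Discard $a$ if $\mu(a)>1/2$ and $w(a)<64\tau$. This removes at most one cell per level. The sum $\tilde p_s(\mu)$ of $w(a)$ over the retained $s$-cells is thus at least $p_s(\mu)-64\tau$.

For a retained cell $a$, let $u(a)$ be the largest integer $u\ge0$ with $2^{-u}w(a)\ge8\tau$, or $0$ if there is none. Then $u(a)\le J$ and $2^{u(a)}\ge w(a)/(16\tau)$. Select each child of $a$ with probability $2^{-u(a)}$. The selected mass is at least $\tau$ surely if $u(a)=0$, and with probability at least $3/4$ otherwise, by $(*)$. It can exceed $1/2$ only if $\mu(a)>1/2$. In that case $u(a)\ge3$, so this has probability at most $1/4$. The selected mass thus lies in $[\tau,1/2]$ with probability at least $1/2$.

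Define the retained cells $b$ and the integers $v(b)$ in the same way from $\mu'$. The PABM tile of level $s$ indexed by $(a,b)$ and $(u(a),v(b))$ has a wide rectangle with probability at least $\frac14\Gamma\eps^3L\,2^{u(a)+v(b)}$. Since $\tau=4\eps$, we obtain
\[
 \Lambda\ge2^{-14}\,\Gamma\eps L\sum_{s=s_1}^{s_2}\tilde p_s(\mu)\,\tilde p_s(\mu').
\]
The right side is at most $1$, because $\eps L=o(1)$. The sum has at most $L$ terms, and $\mu,\mu'$ are independent with the same law. By Cauchy--Schwarz, its expectation is
\[
 \sum_{s=s_1}^{s_2}\bigl(\E\,\tilde p_s(\mu)\bigr)^2\ge\frac{(1/3-64\tau L)^2}{L}\ge\frac1{16L}.
\]
Hence $\E\min(1,\Lambda)\ge2^{-18}\Gamma\eps$.

\medskip
In both cases $\E\min(1,\Lambda)\ge2^{12}\eps$. By~\eqref{eq:marginal}, the tuples share their $0$-cell with probability at most $2/k_0$. Lemma~\ref{lem:signs} gives a rejection probability of at least $128\eps-2/k_0\ge100\eps$.
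\end{proof}

\subsection{One Outcome for All Partitions}

\begin{lemma}\label{lem:transfer}
There is an outcome $\omega$ such that, for every admissible family, the probability of rejection under $\omega$ is within $\eps$ of the probability in Lemma~\ref{lem:fresh}.
\end{lemma}

\begin{proof}
Give level $0$ to the signs and switches of all SBM tiles, and give every other bit the level of its tile. Each bit of level $s$ then belongs to a pair of $s$-cells: a mark belongs to $\{a',b'\}$, and any other bit belongs to the pair $\{a,b\}$ of its tile. Let $\omega_s(x,y)$ list, in a fixed order of their roles, the bits of level $s$ that enter the definitions of $F(x,y)$ and $F(y,x)$, whether or not the switches are on. These bits belong to $\{x^s,y^s\}$. For fixed $\omega$, each item of the list is a function of $(x^{s+1},y^s)$ or a function of $(x^s,y^{s+1})$. Write $\omega_s(\bx,\by)=(\omega_s(x_i,y_j))_{i,j}$.

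The \textit{shape} of a tuple records, for every two entries, the last level at which they share a cell. The \textit{transcript} of $(\bx,\by)$ consists of the two shapes and of the arrays $\omega_s(\bx,\by)$ for $s<T$. Each pair $(x,y)$ reads $O(TJ^2)\le\eps^{-5}$ bits, so there are at most $2^{\eps^{-24}}$ transcripts.

Suppose that the tuples lie in different $0$-cells. Then the transcript determines the values $Z(x_i,y_j)$ and the traces of all rectangles on the sample, so it determines rejection. Also, the shapes determine which of the bits read coincide. Under random $\omega$, the arrays $\omega_s(\bx,\by)$ are therefore independent over $s$, with laws that depend only on the shapes.

\medskip\noindent\textbf{One level.}
For a possible array $z$, put
\[
 H_{s,z}(\bx,\by)=\one\{\omega_s(\bx,\by)=z\}-\pr_\omega(\omega_s(\bx,\by)=z).
\]
We claim that some $\omega$ satisfies
\begin{equation}\label{eq:extract}
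 \Bigl|\sum_{\bx,\by}\nu(\bx)\nu'(\by)H_{s,z}(\bx,\by)\Bigr|\le2k_s^{-1/10}
\end{equation}
for all $s<T$, all $z$, and all sub-probability measures $\nu,\nu'$ on $U^m$ whose coordinate marginals give mass at most $2/k_s$ to each $s$-cell.

Write $k=k_s$ and $N=\lceil k^{3/4}\rceil$. Consider two lists $\bx^1,\dots,\bx^N$ and $\by^1,\dots,\by^N$ whose items are tuples or blanks, and set $H_{s,z}=0$ on blanks. Call the lists \textit{separated} if no $s$-cell meets two of the $2N$ items. For separated lists, the $N^2$ variables $H_{s,z}(\bx^p,\by^q)$ depend on disjoint sets of bits. They are thus independent and centered. By Hoeffding's inequality, their average exceeds $k^{-1/10}$ in absolute value with probability at most $2\exp(-2N^2k^{-1/5})\le2\exp(-2Nk^{0.55})$.

Only the $(s+1)$-cells of the entries matter, so there are at most $(k_{s+1}^m+1)^{2N}\le\exp(4Nm\sqrt k)$ pairs of lists to consider. There are at most $k$ values of $z$, and $m\le k^{0.01}$. A union bound, also over $s$, gives an $\omega$ for which all these averages are at most $k_s^{-1/10}$ in absolute value. We fix this $\omega$.

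Given $\nu$ and $\nu'$, draw the items of the two lists independently from them, using blanks for the missing mass. The expected average of $H_{s,z}$ is the sum in~\eqref{eq:extract}. Now replace by a blank every item that shares an $s$-cell with another item. The lists become separated, and each term changes with probability at most $8Nm^2/k\le k^{-1/10}$. This proves~\eqref{eq:extract}.

\medskip\noindent\textbf{All levels.}
Fix an admissible family and a transcript with arrays $z_0,\dots,z_{T-1}$. Let $I$ be the indicator that $\bx,\by$ have the prescribed shapes and lie in different $0$-cells. Let $I_s=\one\{\omega_s(\bx,\by)=z_s\}$, and let $\pi_s$ be its probability under fresh bits for such tuples. On $\{I=1\}$ we have $I_s-\pi_s=H_{s,z_s}$. Telescoping gives
\begin{equation}\label{eq:telescope}
 \Bigl|\E\Bigl[I\prod_sI_s\Bigr]-\E[I]\prod_s\pi_s\Bigr|
 \le\sum_s\Bigl|\E\Bigl[I\prod_{r<s}I_r\cdot H_{s,z_s}\Bigr]\Bigr|.
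\end{equation}

For $s=0$, dropping the requirement of different $0$-cells costs at most $2/k_0$. What remains is a condition on $\bx$ and a condition on $\by$. By~\eqref{eq:marginal} and~\eqref{eq:extract}, the term is at most $2/k_0+2k_0^{-1/10}$.

For $s\ge1$, fix the $(s-1)$-cells of all $2m$ entries, in one of at most $k_{s-1}^{2m}$ ways. This determines the $0$-cells and every $I_r$ with $r<s-1$. Each item of $\omega_{s-1}(\bx,\by)$ becomes a function of $\bx$ alone or of $\by$ alone. So the event $I\prod_{r<s}I_r=1$ is a disjoint union of at most $k_{s-1}^{2m}$ product events. Applying~\eqref{eq:extract} to the restrictions of the laws of $\bx$ and $\by$ bounds the term by $2k_{s-1}^{2m}k_s^{-1/10}\le1/k_{s-1}$.

Hence~\eqref{eq:telescope} is at most $3k_0^{-1/10}$. Summing over the rejected transcripts gives a total error of at most $3\cdot2^{\eps^{-24}}k_0^{-1/10}\le\eps$.
\end{proof}

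\begin{proof}[Proof of Proposition~\ref{prop:main}]
Take $\omega$ from Lemma~\ref{lem:transfer}. By Lemma~\ref{lem:fresh}, rejection has probability at least $99\eps$. By Lemma~\ref{lem:test}, flat pairs account for at most $\eps$ of it.
\end{proof}

\subsection{Forcing the First Level and Ending the Proof}

Let $V$ be the disjoint union of four classes $U_0,U_1,U_2,U_3$ of size $n/4$, with $U_3=U$. Split $U_j$ into $r_j$ equal \textit{groups}, where
\[
 r_0=1,\qquad r_1=\lceil\eps^{-1/2}\rceil,\qquad r_2=\lceil\eps^{-26}\rceil,\qquad r_3=k_0,
\]
and the groups of $U_3$ are the $0$-cells. Here $n$ is any large multiple of $4r_1r_2k_T$.

For $j\in[3]$, choose a matrix $M_j\in[0,1]^{r_j\times r_{j-1}}$ in which any two rows have mean absolute difference at least $\sigma_j$, where $\sigma_1=1/r_1$ and $\sigma_2=\sigma_3=1/4$. For $j=1$, take the column $(a/r_1)_{a\in[r_1]}$. For $j=2,3$, a uniform binary matrix works with positive probability, since $r_j^2e^{-r_{j-1}/8}<1$. For $x\in U_j$ and $y\in U_i$ with $i\le j$, set
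\[
 W(x,y)=W(y,x)=\frac{i+j+1}{8}+
 \begin{cases}
  \zeta\,M_j(\text{group of }x,\ \text{group of }y) & \text{if } i=j-1,\\
  Z(x,y) & \text{if } i=j=3,\\
  0 & \text{otherwise,}
 \end{cases}
\]
with $Z$ given by Proposition~\ref{prop:main}. This is a weighted graph.

\begin{lemma}\label{lem:weighted}
Every $\eps$-regular partition $\cP$ of $W$ has more than $k_{T-1}$ parts.
\end{lemma}

\begin{proof}
In an $\eps$-regular pair $(X,Y)$, all but a $2\eps$-fraction of the $x\in X$ satisfy $|d(x,Y)-d(X,Y)|\le\eps$. Thus $\E|d(x,\cP(y))-d(\cP(x),\cP(y))|\le4\eps$. If $x'$ is uniform in $\cP(x)$, it follows that
\begin{equation}\label{eq:close}
 \E\,|d(x,\cP(y))-d(x',\cP(y))|\le8\eps .
\end{equation}
In particular, $\E|d(x,V)-d(x',V)|\le8\eps$. For vertices of different classes, the values $d(\cdot,V)$ differ by at least $1/8-2\zeta=1/16$. So $x$ and $x'$ lie in different classes with probability at most $128\eps$.

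Let $e_j$ be the probability that $x\in U_j$ and that $x'$ is outside the group of $x$. Then $e_0\le128\eps$. For $j\ge1$, consider the event that $x,x'$ lie in different groups of $U_j$ and that $y\in U_{j-1}$. On this event, $W(x,\cdot)$ is constant on the group of $y$. Hence $|W(x,y)-d(x,\cP(y))|$ is at most the fraction of $\cP(y)$ outside that group, and the same holds for $x'$. Integrating $|W(x,y)-W(x',y)|$ over the event and using~\eqref{eq:close}, we get
\[
 (e_j-128\eps)\,\frac{\zeta\sigma_j}{4}\le8\eps+2e_{j-1}.
\]
Therefore $e_1,e_2,e_3=O(\eps^{1/2})$.

If a $0$-cell contains more than half of a part of $\cP$, call their intersection a \textit{core}. The vertices of $U$ outside the cores number at most $2e_3n$, so the cores cover at least half of $U$. Suppose that $|\cP|\le k_{T-1}$. Then the cores form an admissible family. The cores of an $\eps$-regular pair form a flat pair, and the cores cover at least $1/8$ of $V$. Two cores drawn as in Proposition~\ref{prop:main} thus fail to be flat with probability at most $64\eps$, a contradiction.
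\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Draw a graph $G$ with independent edges of probabilities $W(x,y)$. By Hoeffding's inequality and a union bound, some outcome satisfies $|\sum_{A\times B}(G-W)|=O(n^{3/2})$ for all $A,B\subseteq V$. Suppose that $G$ has an $(\eps/4)$-regular partition with at most $k_{T-1}$ parts. The parts smaller than $\eps n/(4k_{T-1})$ cover at most $\eps n/4$ vertices. For $n$ large enough, every pair of the other parts that is $(\eps/4)$-regular in $G$ is $\eps$-regular in $W$. The partition is then $\eps$-regular for $W$, contrary to Lemma~\ref{lem:weighted}. The theorem follows from~\eqref{eq:tower} after rescaling $\eps$.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

Fix a graph $G$. Set $\delta=\eps/2$, $\beta=\eps/32$, $\gamma=\eps^{100}$, $\Delta=c_1\eps^4$, and
\[
 J=\lfloor\tfrac14\log_2(1/\eps)\rfloor,\qquad
 L=\lceil\eps^{-1/2}/J\rceil,\qquad
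 T=(L+2)\lceil1/\Delta\rceil,
\]
where $c_1>0$ is a small absolute constant. Then $2^J\le L$, $L^2J^2\ge1/\eps$, and $T=O(\eps^{-9/2}/\log(1/\eps))$.

We view a kernel $D$ on $X\times Y$ as an operator $L^2(Y)\to L^2(X)$ for the uniform probability measures. Its operator norm is $\|D\|$, or $\|D\|_{X\times Y}$, and its Hilbert--Schmidt norm is $\|D\|_{\HS}$.

\subsection{A Hierarchy Built from Popularities}

\begin{lemma}\label{lem:refine}
Every partition $\cP$ has a refinement $\cQ$ with $|\cQ|\le2^{3|\cP|/\gamma}$ such that
\begin{enumerate}
\item[(a)] $|d(x,Y)-d(x',Y)|\le\gamma$ whenever $Y\in\cP$ and $\cQ(x)=\cQ(x')$;
\item[(b)] $\E\,\rho(\cP(x),\cQ(y))\le\gamma$, with $\rho$ as in~\eqref{eq:rho}.
\end{enumerate}
\end{lemma}

\begin{proof}
First split each part of $\cP$ according to the vector $(d(x,Y))_{Y\in\cP}$, rounded to precision $\gamma$. This gives a partition $\cQ$ with at most $|\cP|\lceil1/\gamma\rceil^{|\cP|}\le2^{2|\cP|/\gamma}$ parts. It satisfies (a), and so do its refinements.

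Suppose that (b) fails. For each $X\in\cP$ and $Y\in\cQ$, choose $x_{XY}\in X$ with
\[
 \E_{x\in X}\Bigl[\Cov_{y\in Y}\bigl(G(x,y),G(x_{XY},y)\bigr)^2\Bigr]\ge\rho(X,Y).
\]
Split each $Y$ by the neighborhoods of the $|\cP|$ vertices $x_{XY}$, and call the result $\cQ'$. The function $G(x_{XY},\cdot)$ is constant on the parts of $\cQ'$ inside $Y$. So the covariance above is unchanged when $G(x,y)$ is replaced by $d(x,\cQ'(y))$, and its square is at most $\Var_{y\in Y}d(x,\cQ'(y))$. Averaging over $x$ and $Y$ gives
\[
 \cE(\cQ')-\cE(\cQ)\ge\E\,\rho(\cP(x),\cQ(y))>\gamma .
\]
We repeat this with the same $\cP$. There are fewer than $1/\gamma$ steps, and each multiplies the number of parts by at most $2^{|\cP|}$.
\end{proof}

Let $\cP_0=\{V\}$, and obtain $\cP_{s+1}$ from $\cP_s$ by Lemma~\ref{lem:refine}. The numbers $t_s=\max(|\cP_s|,3/\gamma)$ satisfy $t_{s+1}\le2^{t_s^2}\le2^{2^{t_s}}$ and $t_0\le\twr(T)$. Hence $|\cP_T|\le\twr(3T)$. Write $\lambda_s(x,y)=d(x,\cP_s(y))$ and $\cE_s=\cE(\cP_s)$, a nondecreasing sequence. We need two estimates:
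\begin{align}
 \E\bigl(\lambda_c(x,y)-d(\cP_a(x),\cP_b(y))\bigr)^2&\le\cE_c-\cE_{a-1}+\gamma &&\text{for }1\le a\le b\le c,\label{eq:energy}\\
 \E\,\|G-\lambda_c\|^2_{\cP_a(x)\times\cP_b(y)}&\le\sqrt\gamma &&\text{for }a<c,\ b\le c.\label{eq:residual}
\end{align}
By orthogonality, the left side of~\eqref{eq:energy} is $\cE_c-\E\,d(\cP_a(x),\cP_b(y))^2$. The subtracted term is at least $\E\,d(\cP_a(x),\cP_{a-1}(y))^2$, which is at least $\cE_{a-1}-\gamma^2$ by (a).

For~\eqref{eq:residual}, let $D=G-\lambda_c$ on $X\times Y$, with $X\in\cP_{c-1}$ and $Y\in\cP_c$. The kernel of $DD^*$ is the covariance in~\eqref{eq:rho}, so $\|D\|^4\le\|DD^*\|_{\HS}^2=\rho(X,Y)$. By Cauchy--Schwarz, the squared norm of a kernel is at most the size-weighted average of the squared norms of its blocks. Now (b) and Jensen's inequality give~\eqref{eq:residual}.

\subsection{Clusters with Random Levels and Random Scales}

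By the pigeonhole principle, there is an $s\le T-L-2$ with $\cE_{s+L+2}-\cE_s\le\Delta$. Let $\mathcal I=\{s+2,\dots,s+L+1\}$. We define a random probability measure $\mu$ on $V$ in three steps.
\begin{enumerate}
\item Draw a level $\ell\in\mathcal I$ and a scale $u\in[J]$, uniformly and independently. Put $N=2^u$.
\item Let $X^-$ be the part of $\cP_{\ell-1}$ containing a uniform vertex.
\item Draw $N$ independent uniform vertices of $X^-$, and let $X_1,\dots,X_N$ be the parts of $\cP_\ell$ containing them, repetitions allowed. Let $\mu$ be the average of the uniform measures on $X_1,\dots,X_N$.
\end{enumerate}
The mean of $\mu$ is the uniform measure on $V$. Let $\mu'$ be an independent copy, built from $\ell'$, $v$, $N'=2^v$, $Y^-$ and $Y_1,\dots,Y_{N'}$. The pair $(\mu,\mu')$ is \textit{good} if there is a number $d_0$ such that
\begin{equation}\label{eq:good}
 \Bigl|\iint f(x)g(y)\bigl(G(x,y)-d_0\bigr)\,d\mu(x)\,d\mu'(y)\Bigr|\le\frac\eps4\,\mu(f)\,\mu'(g)
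\end{equation}
for all $f,g\colon V\to[0,1]$ whose integrals $\mu(f)$ and $\mu'(g)$ are at least $\delta$.

\begin{proposition}\label{prop:good}
If $c_1$ is small enough, then $(\mu,\mu')$ is good with probability at least $1-\eps/2$.
\end{proposition}

\begin{proof}
Take $d_0=d(X^-,Y^-)$. After scaling $f$ and $g$ down, we may assume that $\mu(f)=\mu'(g)=\delta$, and it suffices to bound the integral by $7\beta\delta^2$. Let $f_i$ and $g_j$ be the restrictions to $X_i$ and $Y_j$, with means $a_i$ and $b_j$. Then
\begin{equation}\label{eq:masses}
 \|f_i\|^2\le a_i,\qquad\|g_j\|^2\le b_j,\qquad\sum_ia_i=\delta N,\qquad\sum_jb_j=\delta N'.
\end{equation}
None of the exceptional events below depends on $f$ or $g$.

\medskip\noindent\textbf{The one-sided terms.}
Let $\Phi(x)=\max_j|d(x,Y_j)-d_0|$. We have
\[
 \Phi(x)^2\le2\bigl(d(x,Y^-)-d_0\bigr)^2+2\sum_j\bigl(d(x,Y_j)-d(x,Y^-)\bigr)^2 .
\]
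Given levels $\ell\le\ell'$, inequality~\eqref{eq:energy} and $N'\le L$ show that $\mu(\Phi^2)$ has mean at most
\[
 2(\Delta+\gamma)+2L(\cE_{\ell'}-\cE_{\ell'-1}).
\]
Averaging over the levels gives $\E[\one\{\ell\le\ell'\}\mu(\Phi^2)]\le5\Delta$. The same bound holds for $\Phi'(y)=\max_i|d(X_i,y)-d_0|$ when $\ell'\le\ell$. Except with probability $10\Delta/(\beta^2\delta)=O(c_1\eps)$, we thus have
\begin{equation}\label{eq:phi}
 \mu(\Phi^2)\le\beta^2\delta\ \text{ if }\ell\le\ell',
 \qquad
 \mu'(\Phi'^2)\le\beta^2\delta\ \text{ if }\ell'\le\ell .
\end{equation}
When the first inequality holds, the kernel $d(x,Y_j)-d_0$ contributes at most $\delta\,\mu(f\Phi)\le\delta\sqrt{\delta\,\mu(\Phi^2)}\le\beta\delta^2$ to the integral. So does $d(X_i,Y_j)-d_0$, because it is bounded by the average of $\Phi$ over $X_i$, and averaging does not increase $\mu(\Phi^2)$. When the second inequality holds, $d(X_i,y)-d_0$ contributes at most $\beta\delta^2$.

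\medskip\noindent\textbf{(i) Case $\ell\ne\ell'$.}
By symmetry, suppose that $\ell<\ell'$. On $X_i\times Y_j$ we write $G-d_0=(G-\lambda_{\ell'})+(d(x,Y_j)-d_0)$. By~\eqref{eq:masses} and Cauchy--Schwarz, the first term contributes at most
\[
 \delta\Bigl(\frac1{NN'}\sum_{i,j}\|G-\lambda_{\ell'}\|^2_{X_i\times Y_j}\Bigr)^{1/2}.
\]
By~\eqref{eq:residual}, this is at most $\beta\delta^2$, except with probability $\sqrt\gamma/(\beta\delta)^2=o(\eps)$. With~\eqref{eq:phi}, the integral is at most $2\beta\delta^2$.

\medskip\noindent\textbf{(ii) Case $\ell=\ell'$.}
Condition on the common level $\ell$. On $X_i\times Y_j$, define
\[
 D_{ij}(x,y)=G(x,y)-d(x,Y_j)-d(X_i,y)+d(X_i,Y_j).
\]
This is $G$ composed on both sides with the projections onto mean-zero functions. It differs from $G-d_0$ by the three one-sided terms, which contribute at most $3\beta\delta^2$. Put $\sigma=\beta\delta\sqrt{NN'}$. It remains to show that
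\begin{equation}\label{eq:target}
 \Bigl|\sum_{i,j}\langle f_i,D_{ij}g_j\rangle\Bigr|\le4\sigma\delta\sqrt{NN'}=4\beta\delta^2NN'.
\end{equation}

All the $D_{ij}$ have the law of one random kernel $D$, and this law does not depend on $(u,v)$. Write $D=D'+D''$, where $D'$ and $D''$ are obtained by centering $G-\lambda_{\ell+1}$ and $\lambda_{\ell+1}$ on both sides. By~\eqref{eq:residual} and~\eqref{eq:energy},
\begin{equation}\label{eq:split}
 \E\|D'\|^2\le\sqrt\gamma,\qquad\E\|D''\|^2_{\HS}\le\cE_{\ell+1}-\cE_{\ell-1}+\gamma .
\end{equation}
Let $e_\ell=\cE_{\ell+1}-\cE_{\ell-1}+\gamma+J^2\sqrt\gamma$. Then $\E\|D\|^2\le2e_\ell$ and $\sum_{\ell\in\mathcal I}e_\ell\le3\Delta$. Call the block $(i,j)$ \textit{large} if $\|D_{ij}\|>\sigma$. We consider three events.

\smallskip\noindent\textit{Event 1: we have $\|D_{ij}D_{i'j}^*\|\le(\beta\delta/L)^2$ and $\|D_{ij}^*D_{ij'}\|\le(\beta\delta/L)^2$ whenever $i\ne i'$ and $j\ne j'$.}

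The operator $D_{ij}D_{i'j}^*$ is obtained by centering the kernel $\Cov_{y\in Y_j}(G(x,y),G(x',y))$ on $X_i\times X_{i'}$. The parts $X_i$ and $X_{i'}$ are independent given $X^-$, so Lemma~\ref{lem:refine}(b) gives
\[
 \E\|D_{ij}D_{i'j}^*\|^2\le\E\,\rho(X^-,Y_j)\le\gamma .
\]
The other product is symmetric. By a union bound, Event 1 fails with probability at most $2L^3\gamma\,(L/(\beta\delta))^4=o(\eps)$.

\smallskip\noindent\textit{Event 2: no row $i$ and no column $j$ contains two large blocks.}

The threshold $\sigma$ depends only on $w=u+v$. Given $X_i$ and $Y^-$, the blocks of row $i$ are large independently, with a probability $\pi_w$ that depends only on $X_i$, $Y^-$ and $w$. Some row thus has two large blocks with probability at most $2^{w-v}\,\E\min(1,4^v\pi_w^2)$. For every $\pi\ge0$, splitting the sum at $2^v\pi=1$ gives
\[
 \sum_{v\ge1}2^{-v}\min(1,4^v\pi^2)\le4\pi .
\]
The sum of these probabilities over $(u,v)\in[J]^2$ is therefore at most
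\[
 4\sum_w2^w\,\pr\bigl(\|D\|^2>2^w(\beta\delta)^2\bigr)\le\frac{8\,\E\|D\|^2}{(\beta\delta)^2}.
\]
Including the columns, the failure probabilities of Event 2 sum over $(u,v)$ to at most $32e_\ell/(\beta\delta)^2$.

\smallskip\noindent\textit{Event 3: we have $H\le\sigma^2$, where}
\[
 H=\sum_{i,j}\sum_{p\ge0}2^{-p}\,h_{u-p,v-p}(D_{ij})^2 .
\]
Here, for any integers $u,v$, we set
\begin{equation}\label{eq:h}
 h_{u,v}(D)=\max\frac{|\langle\phi,D\psi\rangle|}{\delta\,2^{(u+v)/2}},
\end{equation}
the maximum being over $[0,1]$-valued functions $\phi,\psi$ with means at most $\delta2^u$ and $\delta2^v$. We have $h_{u,v}(D)\le\|D'\|+h_{u,v}(D'')$. Lemma~\ref{lem:bessel} below and~\eqref{eq:split} give, for each $p$,
\[
 \sum_{(u,v)\in[J]^2}\E\,h_{u-p,v-p}(D)^2\le2J^2\,\E\|D'\|^2+72\,\E\|D''\|_{\HS}^2\le72e_\ell .
\]
There are $NN'$ blocks, and $\sigma^2=(\beta\delta)^2NN'$. By Markov's inequality, the failure probabilities of Event 3 sum over $(u,v)$ to at most $144e_\ell/(\beta\delta)^2$.

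\smallskip
Altogether, the probability that $\ell=\ell'$ and one of the three events fails is at most
\[
 o(\eps)+\frac1{L^2J^2}\sum_{\ell\in\mathcal I}\frac{176\,e_\ell}{(\beta\delta)^2}=o(\eps)+O(c_1\eps).
\]

Suppose now that the three events hold. Regard each block that is not large as an operator from $\bigoplus_jL^2(Y_j)$ to $\bigoplus_iL^2(X_i)$. For these operators, $D_{ij}^*D_{i'j'}=0$ unless $i=i'$, and $D_{ij}D_{i'j'}^*=0$ unless $j=j'$. By Event 1 and Lemma~\ref{lem:cotlar}, their sum has norm at most $\sigma+L\cdot\beta\delta/L\le2\sigma$. By~\eqref{eq:masses}, they contribute at most $2\sigma\delta\sqrt{NN'}$ to~\eqref{eq:target}.

For a large block with $a_ib_j>0$, let $p=p_{ij}\ge0$ be the integer such that
\[
 2^{-p-1}<\max\Bigl(\frac{a_i}{\delta N},\frac{b_j}{\delta N'}\Bigr)\le2^{-p}.
\]
By Event 2, the large blocks occupy distinct rows and distinct columns, so $\sum2^{-p_{ij}}\le4$. By~\eqref{eq:h},
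\[
 |\langle f_i,D_{ij}g_j\rangle|\le\delta\sqrt{NN'}\;2^{-p}\,h_{u-p,v-p}(D_{ij}).
\]
Cauchy--Schwarz and Event 3 bound the total contribution of the large blocks by $\delta\sqrt{NN'}\cdot2\sqrt H\le2\sigma\delta\sqrt{NN'}$. This proves~\eqref{eq:target}.

The exceptional events have total probability $O(c_1\eps)+o(\eps)$, which is at most $\eps/2$ when $c_1$ is small enough.
\end{proof}

\subsection{Rounding to an Equipartition}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The measure $\mu$ takes at most $q=LJ|\cP_T|^L$ values, each with a density that is constant on the parts of $\cP_T$. Put $K=\lceil8q/\eps\rceil$ and $\theta=\eps^4/K^2$. Lemma~\ref{lem:fk} gives a refinement $\cR$ of $\cP_T$ with error $\theta$ and with at most $r=|\cP_T|\,4^{1/\theta^2}$ parts. Let $n_0=Kr/\eps^3$, so that $K\le n_0\le\twr(3T+O(1))$. If $n\le n_0$, the partition into singletons proves the theorem. Assume that $n>n_0$.

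For each value $\mu$, taken with probability $w_\mu$, create $\lfloor Kw_\mu\rfloor$ clusters. Give each of them $\lfloor n\mu(S)/K\rfloor$ vertices from every $S\in\cR$. This can be done with disjoint clusters, because $\sum_\mu w_\mu\,n\mu(S)=|S|$. Each cluster then has between $n/K-r$ and $\lfloor n/K\rfloor$ vertices. Distribute the remaining vertices so as to complete an equipartition into $K$ parts. This adds at most $q$ new parts, and adds at most $r+1\le2\eps^3n/K$ vertices to each existing cluster.

Let $X,Y$ be parts created for a good pair $(\mu,\mu')$. Let $A\subseteq X$ and $B\subseteq Y$ have relative sizes at least $\eps$, and obtain $A^\circ,B^\circ$ by removing the added vertices. Then $|A^\circ|,|B^\circ|\ge\delta n/K$ and $d(A,B)=d(A^\circ,B^\circ)+O(\eps^2)$. On each $S\in\cR$, set
\[
 f=\frac{K|A^\circ\cap S|}{n\mu(S)},\qquad g=\frac{K|B^\circ\cap S|}{n\mu'(S)},
\]
with $0/0=0$. These functions take values in $[0,1]$, and $\mu(f),\mu'(g)\ge\delta$. Since $f$, $g$ and the densities of $\mu$, $\mu'$ are constant on the parts of $\cR$,
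\[
 \frac{\iint f(x)g(y)G(x,y)\,d\mu\,d\mu'}{\mu(f)\,\mu'(g)}
 =\frac1{|A^\circ||B^\circ|}\sum_{x\in A^\circ,\,y\in B^\circ}d(\cR(x),\cR(y)).
\]
The right side is within $\theta K^2/\delta^2=O(\eps^2)$ of $d(A^\circ,B^\circ)$. By~\eqref{eq:good}, we get $|d(A,B)-d_0|\le\eps/4+O(\eps^2)\le\eps/2$. This also applies to $A=X$ and $B=Y$, so $(X,Y)$ is $\eps$-regular.

By Proposition~\ref{prop:good}, at most $\eps K^2/2+2qK\le\frac34\eps K^2$ ordered pairs of parts do not come from a good pair. Each of them contains a fraction at most $(1/K+1/n)^2=(1+o(1))/K^2$ of $V\times V$. The equipartition is therefore $\eps$-regular. It has $K$ parts, with $1/\eps\le K\le\twr(3T+O(1))$.
\end{proof}

\subsection{Additional Lemmas}

\begin{lemma}\label{lem:bessel}
For every kernel $D$, the quantities~\eqref{eq:h} satisfy $\sum_{u,v\in\mathbb Z}h_{u,v}(D)^2\le36\,\|D\|_{\HS}^2$.
\end{lemma}

\begin{proof}
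Let $\phi,\psi$ attain the maximum in~\eqref{eq:h}, and put $\chi_{u,v}=\phi\otimes\psi/(\delta2^{(u+v)/2})$. Then $h_{u,v}(D)=|\langle D,\chi_{u,v}\rangle_{\HS}|$. The inner product of two $[0,1]$-valued functions is at most the smaller of their means. Hence
\[
 0\le\langle\chi_{u,v},\chi_{u',v'}\rangle_{\HS}\le2^{-|u-u'|/2-|v-v'|/2}.
\]
Since $\sum_{t\in\mathbb Z}2^{-|t|/2}<6$, the Gram matrix of any finite subfamily has row sums, and thus operator norm, at most $36$. This is the claimed inequality.
\end{proof}

\begin{lemma}[Cotlar--Stein lemma; see {\cite[Chapter VII]{stein}}]\label{lem:cotlar}
Let $S_1,\dots,S_q$ be bounded operators between two Hilbert spaces. If $\sum_j\|S_i^*S_j\|^{1/2}\le t$ and $\sum_j\|S_iS_j^*\|^{1/2}\le t$ for every $i$, then $\|\sum_iS_i\|\le t$.
\end{lemma}

\begin{lemma}[Weak regularity lemma~\cite{frieze}]\label{lem:fk}
For every $\theta>0$, every partition $\cP$ has a refinement $\cR$ with at most $|\cP|\,4^{1/\theta^2}$ parts such that, for all $A,B\subseteq V$,
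\[
 \Bigl|\sum_{x\in A,\,y\in B}\bigl(G(x,y)-d(\cR(x),\cR(y))\bigr)\Bigr|\le\theta n^2 .
\]
\end{lemma}

\begin{proof}
Refining by a violating pair $A,B$ multiplies the number of parts by at most $4$. By Cauchy--Schwarz, it raises the mean square density by more than $\theta^2$. This can happen fewer than $1/\theta^2$ times.
\end{proof}

\end{document}
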